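# Nonlinear Mean Shift under a Lower Curvature Bound: A Short Proof of the Corrected Ascent Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Subbarao and Meer states that, for a convex decreasing profile and a bandwidth below the injectivity radius, the density values along a nonlinear mean shift trajectory are non-decreasing and convergent. This statement is false: both conclusions fail for three points in the hyperbolic plane. We give a short proof of the corrected theorem. On a complete manifold of nonnegative sectional curvature, both conclusions hold for every bandwidth. If the curvature is at least $-\kappa^2<0$, they hold when the radius of the kernel window is at most $\lambda_*/\kappa$, where $\lambda_*\approx1.915$ solves $\lambda\coth\lambda=2$. For every profile, monotonicity can fail in the hyperbolic plane beyond this radius. The proof differentiates one energy twice at one minimum point and uses no comparison theorem.

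**Keywords** Mean shift · Riemannian manifolds · Sectional curvature

## 1 Introduction

Mean shift goes back to Fukunaga and Hostetler (1975). Comaniciu and Meer (2002) showed that in Euclidean space, with a convex decreasing profile, no step lowers the kernel density. Subbarao and Meer (2009) carried the algorithm to Riemannian manifolds by averaging in the tangent space and applying the exponential map. Their main result (Theorem 2 of that paper) asserts that the density values are again non-decreasing and convergent, provided the bandwidth is less than the injectivity radius.

Their argument has two parts. Convexity of the profile reduces the claim to showing that one step does not increase a weighted sum of squared distances. That fact, their inequality (69), is then attributed to Karcher (1977). However, it does not follow from a bound on the injectivity radius, since in negative curvature the step can overshoot. The theorem itself fails for this reason, so it cannot be proved as published. We prove its conclusion under the weakest condition that can be stated in terms of the profile, the bandwidth and a lower curvature bound.

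The need for shorter steps in negative curvature is well known in the computation of Riemannian means (Rentmeesters and Absil 2011; Afsari et al. 2013). The closest result for mean shift that we know is Balasubramanian and Shi (2026, Theorem 1). It gives ascent for the Epanechnikov profile on a compact manifold, assuming that the squared distances are smooth and satisfy a Hessian bound along the whole step. It allows the full step for sufficiently small bandwidths. Our corrected theorem can also be deduced from the triangle comparison inequality of Zhang and Sra (2016), but that inequality contains the whole difficulty. We discuss both routes in Sect. 4.3.

The contributions of this paper are the following.

- We give a direct proof of ascent for convex non-increasing profiles on complete manifolds. It assumes either nonnegative curvature, or curvature at least $-\kappa^2$ and window radius at most $\lambda_*/\kappa$. The injectivity radius plays no role.
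- We show that this radius cannot be enlarged for any profile, and that under the published hypotheses the density values need not even converge.
- The same proof gives an explicit shortened step which restores both conclusions on every complete manifold, for every bandwidth.

Section 2 collects the geometry we need and Sect. 3 recalls the algorithm. The results are stated in Sect. 4 and applied to particular manifolds in Sect. 5. The proofs are in the Appendix. Points on a manifold are written in bold.

## 2 Riemannian Manifolds

Throughout, $\mathcal M$ is a connected, complete Riemannian manifold with distance $d$. Completeness is implicit in the published statement, since a positive injectivity radius lets every geodesic be prolonged by a fixed length.

### 2.1 Exponential and Logarithm Operators

By completeness, $\exp_{\mathbf y}$ is defined on the whole tangent space and any two points are joined by a shortest geodesic. We write $\log_{\mathbf y}(\mathbf x)$ for a tangent $v$ with $\exp_{\mathbf y}(v)=\mathbf x$ and $\|v\|=d(\mathbf y,\mathbf x)$. If there are several, any one may be used.

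The *energy* of a path $\alpha:[0,1]\to\mathcal M$ is $\int_0^1\|\alpha'\|^2ds$. By the Cauchy–Schwarz inequality it is at least $d^2(\alpha(0),\alpha(1))$. Equality holds for a shortest geodesic.

### 2.2 Variation of a Path

Let $\sigma(s,t)$ be a smooth map into $\mathcal M$ such that each curve $t\mapsto\sigma(s,t)$ is a geodesic. Put $S=\partial_s\sigma$ and $V=\partial_t\sigma$. The covariant derivatives satisfy $D_tS=D_sV$ and $D_tV=0$. Hence $D_tD_sV=\mathrm{Rm}(V,S)V$, where $\mathrm{Rm}$ is the curvature tensor. Differentiating $\|S\|^2$ twice gives

$$\tfrac12\partial_t\|S\|^2=\langle D_sV,S\rangle, \tag{1}$$

$$\tfrac12\partial_t^2\|S\|^2=\|D_sV\|^2-\langle \mathrm{Rm}(V,S)S,V\rangle\le\|D_sV\|^2+\kappa^2\|V\|^2\|S\|^2. \tag{2}$$

The inequality holds at every point where the sectional curvatures are at least $-\kappa^2$. We always take $\kappa\ge0$.

## 3 Nonlinear Mean Shift

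A *profile* is a nonconstant, convex, non-increasing function $k:[0,\infty)\to[0,\infty)$. Its slope at $0$ is assumed finite, so that the algorithm is defined at the data points. Let $g=-k'$, with either one-sided derivative used at a corner. Convexity gives

$$k(z')-k(z)\ge g(z)(z-z')\qquad(z,z'\ge0). \tag{3}$$

For data $\mathbf x_1,\dots,\mathbf x_n$, not necessarily distinct, a bandwidth $h>0$ and a constant $c>0$, the kernel density is

$$f(\mathbf y)=\frac cn\sum_{i=1}^nk(z_i),\qquad z_i=\frac{d^2(\mathbf y,\mathbf x_i)}{h^2}. \tag{4}$$

The weights and the mean shift vector at $\mathbf y$ are

$$W=\sum_{i=1}^ng(z_i),\qquad w_i=\frac{g(z_i)}W,\qquad \mathbf m_h(\mathbf y)=\sum_{i=1}^nw_i\log_{\mathbf y}(\mathbf x_i), \tag{5}$$

with $\mathbf m_h(\mathbf y)=0$ if $W=0$. The iteration of Subbarao and Meer (2009) is

$$\mathbf y_{j+1}=\exp_{\mathbf y_j}(\mathbf m_h(\mathbf y_j)). \tag{6}$$

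We define the *window radius* by

$$R=h\sqrt{z_*},\qquad z_*=\sup\{z:k(z)>\inf k\}\in(0,\infty]. \tag{7}$$

By (3), on $[0,z_*)$ the function $g$ is positive and $k$ is strictly decreasing. For $z\ge z_*$ we have $k(z)=\inf k$, and for $z>z_*$ we have $g(z)=0$. The Epanechnikov profile $k(z)=\max(1-z,0)$ has $R=h$, and the Gaussian profile has $R=\infty$.

## 4 Theoretical Properties of Nonlinear Mean Shift

The function $\lambda\coth\lambda$ increases from $1$ to $\infty$ on $(0,\infty)$. Let $\lambda_*\approx1.915$ be the point where it equals $2$.

### 4.1 Ascent

**Theorem 1** *Let $\mathcal M$ be complete, with sectional curvature at least $-\kappa^2$, and let $k$ be a profile. Suppose that $\kappa=0$ or $\kappa R\le\lambda_*$. Then, for all data and every starting point, the sequence $\{f(\mathbf y_j)\}$ generated by (6) is non-decreasing and convergent.*

As in the published statement, it is the density values that converge. We make no claim about the points $\mathbf y_j$. The geometric content is in the following lemma, which takes the place of the appeal to Karcher (1977).

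**Lemma 1** *Let $\mathcal M$ be complete, with sectional curvature at least $-\kappa^2$. Given points $\mathbf y,\mathbf x_1,\dots,\mathbf x_n$ and weights $w_i\ge0$ with sum one, put*

$$\mathbf m=\sum_iw_i\log_{\mathbf y}(\mathbf x_i),\qquad\gamma(t)=\exp_{\mathbf y}(t\mathbf m),\qquad C(t)=\sum_iw_id^2(\gamma(t),\mathbf x_i).$$

*If $\lambda>\kappa\sqrt{C(0)}$, $\zeta=\lambda\coth\lambda$ and $0<\tau\le2/\zeta$, then*

$$C(\tau)\le C(0)-\tau(2-\zeta\tau)\|\mathbf m\|^2. \tag{8}$$

### 4.2 Failure for Larger Windows

The hyperbolic plane has infinite injectivity radius, so every bandwidth there satisfies the published hypothesis.

**Theorem 2** *Let $\kappa>0$, and take any profile and bandwidth with $\lambda_*<\kappa R\le\infty$. In the hyperbolic plane of curvature $-\kappa^2$ there are data for which (6), started at a data point, gives $f(\mathbf y_2)<f(\mathbf y_1)$.*

Thus a profile and a bandwidth guarantee ascent on all complete manifolds of curvature at least $-\kappa^2$ exactly when they satisfy the hypothesis of Theorem 1. Convergence can fail as well.

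**Theorem 3** *In the hyperbolic plane of curvature $-1$, take the Epanechnikov profile and $h=20$. There are three data points such that, when (6) is started at one of them, $\{f(\mathbf y_j)\}$ does not converge.*

To cover all manifolds and bandwidths, the algorithm must therefore be changed. Shortening the step is enough.

**Theorem 4** *Let $\mathcal M$ be complete, and take any profile and bandwidth. Let $\rho_j$ be the largest distance from $\mathbf y_j$ to a data point of positive weight, or $0$ if there is none. Let $-\kappa_j^2$ be a lower bound for the sectional curvature on the closed ball of radius $2\rho_j$ about $\mathbf y_j$. Choose $\lambda_j>\kappa_j\rho_j$ and replace (6) by*

$$\mathbf y_{j+1}=\exp_{\mathbf y_j}(\tau_j\mathbf m_h(\mathbf y_j)),\qquad\tau_j=\min\left\{1,\frac{2\tanh\lambda_j}{\lambda_j}\right\}. \tag{9}$$

*Then $\{f(\mathbf y_j)\}$ is non-decreasing and convergent.*

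Such a $\kappa_j$ always exists, because closed balls are compact.

### 4.3 Relation to Earlier Arguments

One route to descent of $C$ combines Taylor's formula with a Hessian bound (Afsari et al. 2013; Balasubramanian and Shi 2026). The step must avoid the cut loci of the data. An explicit condition then requires the Hessian comparison theorem and control of every distance throughout the step, although individual distances may grow beyond $R$.

A second route is to average the inequality

$$d^2(\exp_{\mathbf y}(v),\mathbf x)\le r^2-2\langle v,\log_{\mathbf y}(\mathbf x)\rangle+\kappa r\coth(\kappa r)\|v\|^2,\qquad r=d(\mathbf y,\mathbf x),$$

of Zhang and Sra (2016, Lemma 6 and Corollary 8 of the arXiv version). This also yields the constant $\lambda_*$. The inequality is proved from Toponogov's theorem, followed by a separate differential inequality for hyperbolic triangles that takes several lemmas. For $\kappa=0$ it is Toponogov's theorem itself.

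Our proof of Lemma 1 needs only Sect. 2. Its tools are classical. Touching a distance function from above by a smooth function is due to Calabi (1958), and minimum arguments of this kind are used to prove Toponogov's theorem (Karcher 1989). A parallel field scaled by a hyperbolic sine is the usual test field for bounding the Hessian of a squared distance, as in Cordero-Erausquin et al. (2001, Lemma 3.12).

The simplification comes from applying these tools to the whole sum $C$, with the same scaling for every data point. The curvature term then depends only on the value of $C$. At the minimum point we consider, that value is automatically at most $C(0)$, so no individual distance has to be followed along the step.

## 5 Applications

### 5.1 Manifolds of Nonnegative Curvature

Compact Lie groups with bi-invariant metrics have nonnegative curvature, and so do their coset manifolds with the quotient metric (O'Neill 1983). These include rotation groups, Grassmann manifolds and the essential manifold. The log-Euclidean metric on positive definite matrices is flat (Arsigny et al. 2006). With these metrics, Theorem 1 holds for every bandwidth and every profile, including the Gaussian.

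Our results concern the Riemannian exponential. They do not cover iterations that use the group exponential on groups with no bi-invariant Riemannian metric, such as $\mathbf{SE}(3)$.

### 5.2 Positive Definite Matrices with the Affine-Invariant Metric

Consider positive definite matrices of size at least two, with the metric $\operatorname{tr}(\mathbf x^{-1}\Delta\mathbf x^{-1}\Gamma)$ (Pennec et al. 2006). This space is homogeneous, and orthonormal tangents $\Delta,\Gamma$ at the identity span a plane of curvature $-\frac14\|\Delta\Gamma-\Gamma\Delta\|_F^2\ge-\frac12$. The $2\times2$ blocks of determinant one, extended by the identity, form a geodesically convex hyperbolic plane of curvature $-\frac12$. By Theorems 1 and 2, ascent holds for all data if and only if $R\le\sqrt2\,\lambda_*\approx2.708$.

## 6 Conclusion

A bandwidth below the injectivity radius is neither sufficient nor necessary for nonlinear mean shift to ascend. On complete manifolds, nonnegative curvature gives ascent for all bandwidths. Curvature at least $-\kappa^2$ gives it up to the window radius $\lambda_*/\kappa$, and this radius is optimal. Both ascent statements follow from one second derivative computation.

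## Appendix: Proofs

*Proof of Lemma 1* We may assume $\mathbf m\ne0$. The function $q(t)=t(2-\zeta t)\|\mathbf m\|^2$ is nonnegative on $[0,\tau]$ and vanishes at $0$. Let $t_0$ minimize the continuous function $C+q$ on $[0,\tau]$. Then

$$C(t_0)\le C(t_0)+q(t_0)\le C(0). \tag{10}$$

If $t_0=\tau$, this gives (8). Suppose that $t_0<\tau$.

Let $\alpha_i:[0,1]\to\mathcal M$ be a shortest geodesic from $\mathbf x_i$ to $\gamma(t_0)$. If $t_0=0$, take the one with $\alpha_i'(1)=-\log_{\mathbf y}(\mathbf x_i)$. Let $P_i$ be the parallel field along $\alpha_i$ with $P_i(1)=\gamma'(t_0)$, so that $\|P_i\|=\|\mathbf m\|$. With $a(s)=\sinh(\lambda s)/\sinh\lambda$, define

$$\sigma_i(s,t)=\exp_{\alpha_i(s)}\big((t-t_0)a(s)P_i(s)\big),\qquad E(t)=\sum_iw_i\int_0^1\|\partial_s\sigma_i\|^2ds.$$

The path $\sigma_i(\cdot,t)$ joins $\mathbf x_i$ to $\gamma(t)$. Hence $E\ge C$, with equality at $t_0$, and $t_0$ also minimizes the smooth function $E+q$ on $[0,\tau]$. At $t=t_0$, the fields of Sect. 2.2 are $S=\alpha_i'$, $V=aP_i$ and $D_sV=a'P_i$.

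We have $(E+q)'(t_0)=0$. For $t_0>0$ this holds because the minimum is interior. For $t_0=0$ it follows from (1), since $\langle P_i,\alpha_i'\rangle$ is constant and $\int_0^1a'\,ds=1$:

$$E'(0)=-2\sum_iw_i\langle\mathbf m,\log_{\mathbf y}(\mathbf x_i)\rangle=-2\|\mathbf m\|^2=-q'(0).$$

As $t_0<\tau$, minimality now forces $(E+q)''(t_0)\ge0$. But $\sum_iw_i\|\alpha_i'\|^2=C(t_0)$, and $\kappa^2C(t_0)<\lambda^2$ by (10). Thus (2) and $a''=\lambda^2a$ give

$$\frac{E''(t_0)}{2\|\mathbf m\|^2}\le\int_0^1\big(a'^2+\kappa^2C(t_0)a^2\big)ds<\int_0^1\big(a'^2+\lambda^2a^2\big)ds=\big[aa'\big]_0^1=\zeta.$$

Since $q''=-2\zeta\|\mathbf m\|^2$, we get $(E+q)''(t_0)<0$, a contradiction. □

*Proof of Theorem 1* Since $f\le c\,k(0)$, it is enough to show that $f(\mathbf y_{j+1})\ge f(\mathbf y_j)$. If no data point is at distance less than $R$ from $\mathbf y_j$, then $f(\mathbf y_j)=c\inf k$ and there is nothing to prove.

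Otherwise, take $\mathbf y=\mathbf y_j$ and the weights (5) in Lemma 1. Every point of positive weight is within distance $R$, and at least one is strictly closer. Hence $C(0)<R^2$ and $\kappa\sqrt{C(0)}<\lambda_*$. The lemma with $\lambda=\lambda_*$, $\zeta=2$ and $\tau=1$ gives $C(1)\le C(0)$. Summing (3) over the data, as in Comaniciu and Meer (2002), gives

$$f(\gamma(\tau))-f(\mathbf y_j)\ge\frac{cW}{nh^2}\big(C(0)-C(\tau)\big) \tag{11}$$

for every $\tau$. Taking $\tau=1$ completes the proof. □

*Proof of Theorem 2* Rescaling the distance and $h$ together, we may take $\kappa=1$. Let $\ell(t)$ be a unit speed geodesic. Let $\mathbf x_+$ and $\mathbf x_-$ be the two points at distance $b>0$ from $\ell(0)$ on the perpendicular through $\ell(0)$. Their common distance $r=r(t)$ from $\ell(t)$ satisfies

$$\cosh r=\cosh b\,\cosh t, \tag{12}$$

so it increases strictly with $|t|$. In the right triangle $\ell(t),\ell(0),\mathbf x_\pm$, the angle at $\ell(t)$ has cosine $\tanh|t|/\tanh r$. The components of the two logarithms normal to $\ell$ cancel, and so

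$$\tfrac12\big(\log_{\ell(t)}(\mathbf x_+)+\log_{\ell(t)}(\mathbf x_-)\big)=-u(t)\ell'(t),\qquad u(t)=r\coth r\,\tanh t. \tag{13}$$

Choose $\lambda_*<b<R$. As $t\to0$, we have $r(t)\to b$ and $u(t)/t\to b\coth b>2$. Fix $t>0$ with $r(t)<R$ and $u(t)>2t$.

Take as data the point $\mathbf y_1=\ell(t)$ and $N$ copies of each of $\mathbf x_\pm$. Since $g(r^2/h^2)>0$, the total weight of the copies,

$$\theta=\frac{2Ng(r^2/h^2)}{g(0)+2Ng(r^2/h^2)},$$

tends to $1$ as $N\to\infty$. Choose $N$ with $\theta u(t)>2t$. Then $\mathbf y_2=\ell(t-\theta u(t))$ and $t-\theta u(t)<-t$, so $\mathbf y_2$ is farther from $\mathbf x_\pm$ than $\mathbf y_1$ is. Because $r(t)<R$, the $2N$ corresponding terms of (4) strictly decrease. The remaining term was at its maximum $k(0)$. Hence $f(\mathbf y_2)<f(\mathbf y_1)$. □

*Proof of Theorem 3* Use (12) and (13) with $\cosh b=e^9$. The data are $\mathbf x_+$, $\mathbf x_-$ and $\mathbf y_1=\ell(-9)$.

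Let $|t|\ge2$. From $\cosh(9+|t|)\le e^9\cosh t=\cosh r$ and $e^r\le2\cosh r=e^{9+|t|}(1+e^{-2|t|})$ we get

$$9+|t|\le r\le9+|t|+e^{-4}. \tag{14}$$

Since $r\ge|t|$, we also have

$$r\ge|u(t)|\ge(9+|t|)\tanh|t|\ge(9+|t|)(1-2e^{-2|t|})\ge9+|t|-22e^{-4}.$$

As $22e^{-4}<\frac12$, it follows that

$$\big|u(t)-t-9\operatorname{sign}t\big|\le\tfrac12. \tag{15}$$

Let $I$ and $J$ be the closed intervals of radius $\frac13$ about $-9$ and $3$ respectively. For $t\in I\cup J$, all three data points are at distance less than $20$ from $\ell(t)$, so each has weight $\frac13$. The iteration therefore sends $\ell(t)$ to $\ell(T(t))$, where

$$T(t)=t-\tfrac23u(t)-\tfrac13(t+9)=-3-\tfrac23\big(u(t)-t\big).$$

By (15), $T(I)\subset J$ and $T(J)\subset I$. The iterates thus alternate between $\ell(I)$ and $\ell(J)$.

On these sets $f=c\,(1-Q/1200)$, where $Q=2r^2+(t+9)^2$. By (14), $Q>2\cdot17^2=578$ on $I$ and $Q<3\cdot13^2=507$ on $J$. Consecutive values of $f$ differ by more than $71c/1200$, so they do not converge. □

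*Proof of Theorem 4* If $W=0$, the point does not move. Otherwise discard the points of weight zero, and follow the proof of Lemma 1 with $\mathbf y=\mathbf y_j$, $\kappa=\kappa_j$, $\lambda=\lambda_j$ and $\tau=\tau_j$. The conditions on $\lambda$ and $\tau$ hold by (9) and because $C(0)\le\rho_j^2$.

That proof uses the curvature bound only along the geodesics $\alpha_i$. Since $\|\mathbf m\|\le\rho_j$ and $t_0\le1$, both endpoints of $\alpha_i$ are within $\rho_j$ of $\mathbf y_j$. Its length is then at most $2\rho_j$, so each of its points is within $\rho_j$ of an endpoint. Hence $\alpha_i$ lies in the ball where the bound is assumed.

We conclude that $C(\tau_j)\le C(0)$, and (11) gives $f(\mathbf y_{j+1})\ge f(\mathbf y_j)$. The sequence is bounded by $c\,k(0)$ and therefore converges. □

## References

Afsari, B., Tron, R., & Vidal, R. (2013). On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM Journal on Control and Optimization*, *51*(3), 2230–2260.

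Arsigny, V., Fillard, P., Pennec, X., & Ayache, N. (2006). Geometric means in a novel vector space structure on symmetric positive-definite matrices. *SIAM Journal on Matrix Analysis and Applications*, *29*(1), 328–347.

Balasubramanian, K., & Shi, Z. (2026). Intrinsic associative memory on Riemannian manifolds: Curvature, capacity, and emergent modes. arXiv:2609.35948.

Calabi, E. (1958). An extension of E. Hopf's maximum principle with an application to Riemannian geometry. *Duke Mathematical Journal*, *25*, 45–56.

Comaniciu, D., & Meer, P. (2002). Mean shift: A robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *24*, 603–619.

Cordero-Erausquin, D., McCann, R. J., & Schmuckenschläger, M. (2001). A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Inventiones Mathematicae*, *146*, 219–257.

Fukunaga, K., & Hostetler, L. D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, *21*, 32–40.

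Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, *30*(5), 509–541.

Karcher, H. (1989). Riemannian comparison constructions. In S. S. Chern (Ed.), *Global differential geometry* (pp. 170–222). Mathematical Association of America.

O'Neill, B. (1983). *Semi-Riemannian geometry with applications to relativity*. Academic Press.

Pennec, X., Fillard, P., & Ayache, N. (2006). A Riemannian framework for tensor computing. *International Journal of Computer Vision*, *66*(1), 41–66.

Rentmeesters, Q., & Absil, P.-A. (2011). Algorithm comparison for Karcher mean computation of rotation matrices and diffusion tensors. In *Proc. European signal processing conference*.

Subbarao, R., & Meer, P. (2009). Nonlinear mean shift over Riemannian manifolds. *International Journal of Computer Vision*, *84*, 1–20.

Zhang, H., & Sra, S. (2016). First-order methods for geodesically convex optimization. In *Proc. conference on learning theory*. arXiv:1602.06053.
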